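# Ranking a set of objects in a single pass: a cubic-logarithmic law on the square grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the estimation of the qualities of $N$ objects from noisy pairwise comparisons when the objects are scored one after another. Each object receives, once and for all, a weighted average of the values suggested by its already scored neighbors. Any single least-squares estimate can be obtained in this way, but the order depends on the object. We ask what is lost when one order must serve all objects, and we answer the question on the square grid. There the worst error variance is $\Theta(\log N)$ for least squares and a power of $N$ for the usual uniform averaging. We prove that for the best single pass it is $\Theta(\log^3N)$. The lower bound holds for every order and all nonnegative weights. The upper bound is attained by an explicit rule in which each object uses one neighbor, or two neighbors with equal weights.

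## 1 Introduction

Ratings are often produced incrementally. A new item is compared with a few items that already have a score, and the score it receives is never revised. Such a procedure needs no linear solver and stores one number per item. Its drawback is that every error is inherited by the items that come later. Least-squares (LS) estimation instead fits all scores jointly.

Christoforou, Nordio, Tarable and Leonardi [1] found a close relation between the two approaches. They analyze the incremental recursion on a directed acyclic comparison graph [1, Sec. 4.1.1]. They then prove that, for each object $i$, some acyclic orientation with suitable weights reproduces the LS estimate of $i$ exactly [1, Prop. 4.4]. Acyclicity therefore costs nothing as long as only one object matters. The orientation, however, changes with $i$. In this work we ask how accurate a *single* orientation, with a single set of weights, can be for *all* objects.

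### 1.1 System model

We adopt the model of [1]. The objects are the $N$ nodes of a connected graph $\mathcal G=(\mathcal V,\mathcal E)$. Object $i$ has an unknown quality $q_i$ in a compact interval $\mathcal Q$ of positive length. Each edge $(i,j)$ is evaluated by $W$ independent workers, who prefer $i$ with probability $F(q_i-q_j)$. We assume that $F$ is continuously differentiable, $F'>0$, and $F(x)+F(-x)=1$.

If a fraction $\widehat p_{i,j}$ of the workers prefer $i$, the quality difference is estimated by
$$\widehat d_{i,j}=F^{-1}(\widehat p_{i,j})=q_i-q_j+z_{i,j},$$
where $z_{i,j}$ denotes the error. We put $\widehat d_{i,j}=0$ when the inverse is undefined. Qualities are estimated relative to a reference object $o$.

An algorithm is $(\epsilon,\delta)$-PAC if, for every choice of qualities, with probability at least $1-\delta$ it ranks $i$ before $j$ for all pairs with $q_i>q_j+\epsilon$.

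On the bounded-diameter graphs recommended in [1], even a breadth-first tree accumulates only a bounded number of errors. Our question becomes substantial when comparisons must be local. We treat the basic such case, the $n\times n$ grid $\{0,\dots,n-1\}^2$, with $N=n^2$, $n\ge3$, and an arbitrary reference.

### 1.2 Paper contribution and related work

We show that, in units of the variance of one edge, the smallest worst-object variance of a single pass on the grid is $\Theta(\log^3N)$. Consequently, at high accuracy and for $\delta\le1/N$, the best single pass needs $\Theta(\log^2N)$ times as many comparisons as LS.

The accuracy of joint estimation is governed by effective resistance. Barooah and Hespanha [2] derive the resulting scaling laws for relative measurements, including logarithmic growth in two dimensions. Resistance bounds for ranking appear in [3], [4], [5], and [4] pays particular attention to grids. These works do not impose a single pass.

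The closest result on acyclic averaging is due to Jiradilok and Mossel [6], whose model is related to Hammersley's harnesses [7] and to Boolean broadcasting on grids [8]. They orient all edges away from the origin and let the weights depend only on the number of parents. For equal weights on the quadrant, their Theorem 2.2 amounts to a noise variance of order $\sqrt t$ at distance $t$, even if a whole layer is pooled. Our results show that choosing the orientation and discarding some edges removes this polynomial growth, and they identify what remains. We know of no earlier polylogarithmic upper bound, nor of a lower bound for general orders beyond the resistance bound $\Omega(\log N)$.

The variance equals the mean number of edges shared by two independent random paths. Benjamini, Pemantle and Peres [9] built paths with few intersections by randomizing at all scales. The best possible unpredictability of such paths was determined in [10], [11]. Our construction is also multiscale, but their paths have memory, whereas ours must choose each step from the current node alone.

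The lower bound borrows two devices. One is the representation of planar flows by intervals, which goes back to [12]. The other is the pigeonhole choice of a level of the maximal function, as used in Lipschitz truncation [13].

Section 2 defines the estimators and relates their variance to the number of comparisons. Section 3 states the two bounds and the tools behind the lower one. Section 4 concludes, and the appendices contain all proofs.

### 1.3 Notation

We write $|\cdot|$ for cardinality or length, and $x_+=\max(x,0)$. Asymptotic notation hides absolute constants, except that bounds on numbers of comparisons may depend on $F$ and $\mathcal Q$. Throughout,
$$\psi(x)=\min(1,x)^{3/2}.$$

## 2 One-pass quality estimation

**Definition 2.1.** A *rule* with sink $o$ gives each node $i\neq o$ a nonempty set of neighbors, called its *parents*, and positive weights $\eta_{i\to j}$ on them that sum to one. The arcs from nodes to their parents must form an acyclic graph. The estimates are
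$$\widehat q_o=0,\qquad \widehat q_i=\sum_j\eta_{i\to j}\,(\widehat q_j+\widehat d_{i,j}).\tag{1}$$
The rule is *binary* if every $i\ne o$ has one parent, or two parents of weight $1/2$.

A binary rule is the equal-weight recursion of [1], applied to a spanning subgraph.

Consider the walk that moves from $i$ to $j$ with probability $\eta_{i\to j}$ and stops at the sink. Let $f_i(e)$ be the probability that the walk started at $i$ uses the arc $e$. Unrolling (1) gives
$$\widehat q_i-(q_i-q_o)=\sum_e f_i(e)\,z_e.\tag{2}$$
We define the *cost* of node $i$ and the cost of the rule by
$$V_i=\sum_e f_i(e)^2,\qquad V=\max_iV_i .$$
For uncorrelated edge errors of unit variance, $V_i$ is exactly the variance of $\widehat q_i$.

The LS estimator also has the form (2), with $f_i$ the unit electrical current from $i$ to $o$. Its cost at $i$ is the effective resistance between $i$ and $o$. On the grid, its maximal cost is $\Theta(\log N)$ [14].

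The next proposition shows that the cost determines the number of workers needed at high accuracy.

**Proposition 2.1.** Fix a graph with $N\ge4$, an estimator of the form (2) with cost $V$, and $0<\delta\le1/N$. Let $W^*(\epsilon)$ be the least $W$ for which sorting the estimates is $(\epsilon,\delta)$-PAC. There are $c_1,c_2>0$, depending only on $F$ and $\mathcal Q$, such that for all sufficiently small $\epsilon$
$$c_1\frac{V}{\epsilon^2}\log\frac1\delta\le W^*(\epsilon)\le c_2\frac{V}{\epsilon^2}\log\frac1\delta .$$

See Appendix A for the proof.

**Example 2.1.** Put the reference at $(0,0)$, and let each node give equal weights to its left and lower neighbors, where these exist. The first $m$ steps from $(m,m)$ are fair coin tosses, so
$$V_{(m,m)}\ge\frac12\sum_{t<m}\binom{2t}{t}4^{-t}=\Omega(\sqrt m).$$
On the boundary, $V_{(m,0)}=m$.

## 3 Asymptotic analysis of one-pass estimators

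The following two propositions form our main result.

**Proposition 3.1.** For every position of the reference, the $n\times n$ grid has a binary rule of cost $O(\log^3N)$.

The construction is given in Appendix B.

**Proposition 3.2.** For every position of the reference, every rule on the $n\times n$ grid has cost $\Omega(\log^3N)$.

The proof, in Appendix C, uses the two propositions of Section 3.1.

**Remark 3.1.** Every rule on the grid uses between $N-1$ and $2N$ edges. Hence, for $\delta\le1/N$ and $\epsilon$ small enough in terms of $N$ and $\delta$, a best rule needs
$$\Theta\Big(\frac{N\log^3N}{\epsilon^2}\log\frac1\delta\Big)$$
comparisons. LS needs $\Theta\big(\frac{N\log N}{\epsilon^2}\log\frac1\delta\big)$.

**Remark 3.2.** The exponent has an informal explanation, which the proofs do not rely on. There are about $K=\log n$ scales. To spread a walk quickly across a strip, we squeeze the strip through one node and open it again, at a cost of order $K$. For the overhead of all $K$ scales to stay bounded, consecutive squeezes must be about $K^2$ strip widths apart. A walk then pays $K^2$ while waiting for a squeeze, once at each scale.

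### 3.1 Considerations on the structure of the walk

Fix a starting node $s$. Write $f=f_s$, and let $\pi_v$ be the probability that the walk from $s$ visits $v$.

Let $\mathcal A$ be a nonempty set of non-sink nodes with $\pi_v>0$. We denote by $M(\ell)$ the least number of parts in a partition of $\mathcal A$ such that each part is visited with probability at most $\ell$. If there is no such partition, $M(\ell)=\infty$.

#### 3.1.1 $\mathcal G$ has bounded degree

A small value of $M(\ell)$ means that the walk mixes slowly at scale $\ell$. The contributions of different scales to the cost add up.

**Proposition 3.3.** Suppose that every node has at most four parents. Let $\Lambda$ be a finite set of positive numbers whose ratios are powers of two. Then
$$V\ge\frac1{50}\Big(\sum_{v\in\mathcal A}\pi_v^2\Big)\sum_{\ell\in\Lambda}\frac1{\ell^2M(\ell)} .$$

See Appendix D for the proof.

#### 3.1.2 $\mathcal G$ is the grid

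By symmetry, assume that the abscissa $x_o$ of the reference is at least $(n-1)/2$. Let $\mathcal R$ be the rectangle of nodes with abscissa less than $x_o$. We stop all walks when they leave $\mathcal R$, and merge the other nodes into one sink. This does not increase any cost. We take $s=(0,0)$. From now on, $f$, $\pi$ and $M$ refer to the stopped walk.

Add a return arc of flow one from the sink to $s$, through the outer face. The flow becomes a planar circulation. We can therefore label the faces so that the flow on each arc is the label on its right minus the label on its left. Let the two labels at the return arc be $0$ and $1$. Let $I_e$ be the interval between the two labels at $e$, so that $|I_e|=f(e)$.

If $y$ is not a label, the arcs with $y\in I_e$ form the oriented boundary of the set of faces labeled above $y$. They thus split into directed cycles. Every directed cycle uses the return arc. So there are no such arcs for $y\notin(0,1)$. For $y\in(0,1)$ they form the return arc and one path from $s$ to the sink, which we call *streamline* $y$. We ignore the finitely many values of $y$ that are labels.

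A streamline meets a connected set of nodes exactly when $y$ lies between the extreme labels of the faces incident to that set. This has two consequences.

- The streamlines through a node $v$ form an interval $I_v$ of length $\pi_v$, partitioned by the intervals of the arcs leaving $v$.
- The streamlines meeting a connected set that avoids $s$ form an interval, whose length is at most the flow entering the set.

**Proposition 3.4.** Partition $\mathcal R$ into blocks. Give each block $\mathcal B$ a *width* $a_{\mathcal B}\in(0,\infty]$ such that the intervals $I_v$, $v\in\mathcal B$, lie in a common interval of length $a_{\mathcal B}$. Let $\phi_{\mathcal B}$ be the total flow, in both directions, between $\mathcal B$ and the other blocks.

Suppose that every node of $\mathcal A$ belongs to a block of width at most $\ell$. Suppose also that the intervals $I_v$, $v\in\mathcal A$, lie in a common interval of length $a\ge\ell$. Then, for an absolute constant $c_0$,
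$$\ell\,M(c_0\ell)=O\Big(a+\sum_{\mathcal B}\phi_{\mathcal B}\,\psi(a_{\mathcal B}/\ell)\Big).$$

See Appendix E for the proof.

## 4 Conclusions

We asked whether the object-dependent orientations of [1] can be replaced by a single one. On the square grid they can, at the price of a factor $\Theta(\log^2N)$ in the worst variance, and no order or choice of weights lowers that price.

The constants in our construction are large, so the result is a scaling law and not yet a practical scheme. The lower bound concerns nonnegative weights fixed in advance. We leave open whether signed weights help. We also leave open whether a polylogarithmic price suffices on every graph of bounded degree.

## Appendix A: Proof of Proposition 2.1

*Upper bound.* For $e=(i,j)$ put $y_e=\widehat p_{i,j}-F(q_i-q_j)$. Uniformly in the qualities, $z_e=\gamma_ey_e+o(|y_e|)$ as $y_e\to0$. Here $\gamma_e=1/F'(q_i-q_j)$ is bounded by a constant $\gamma$. Hoeffding's inequality gives
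$$\mathbb P\Big(\Big|\sum_ef_i(e)\gamma_ey_e\Big|>\frac\epsilon4\Big)\le2\exp\Big(-\frac{W\epsilon^2}{8\gamma^2V}\Big).$$
For $W=\lceil8\gamma^2V\epsilon^{-2}\log(4N/\delta)\rceil$, these probabilities sum over $i$ to at most $\delta/2$.

Since the graph is fixed, the remainders in (2) are $o(W^{-1/2})=o(\epsilon)$ in probability, uniformly in the qualities. Thus, for small $\epsilon$, all errors are at most $\epsilon/2$ with probability at least $1-\delta$. Finally, $\log(4N/\delta)\le3\log(1/\delta)$.

*Lower bound.* Let $\epsilon\to0$ along a sequence on which $\epsilon^2W^*\to w$. Choose $i$ with $V_i=V$. Give all other objects the same quality in the interior of $\mathcal Q$, and set $q_i=q_o\pm2\epsilon$.

If $W^*$ stayed bounded along a subsequence, the total variation distance between the two data distributions would tend to zero. One of the two error probabilities would then exceed $\delta$. Hence $W^*\to\infty$.

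By the central limit theorem, $\sqrt{W^*}$ times the error (2) converges to a centered Gaussian of variance $V/(2F'(0))^2$. With the plus sign, the probability that $\widehat q_i<0$ tends to
$$\mathbb P\big(Z>4F'(0)\sqrt{w/V}\big),$$
where $Z$ is standard normal. This must be at most $\delta\le1/4$, which gives $w=\Omega(V\log(1/\delta))$. ∎

## Appendix B: Proof of Proposition 3.1

We assemble rules from rules on disjoint parts. The parts are ordered, and the sink of each part except the last receives parents in later parts.

Suppose that the walk enters a part with probability $p$, always at a node whose cost within that part is at most $c$. Then the arcs leaving nodes of that part contribute at most
$$p^2(c+1)\tag{3}$$
to the cost. Indeed, the flow inside the part is $p$ times a convex combination of flows of squared norm at most $c$. The arcs out of its sink add at most $p^2$.

A *tile* of type $(j,\alpha)$ is a $2^j\times\alpha2^j$ rectangle of nodes, in either orientation, where $\alpha$ is a positive integer. Two disjoint tiles are *linked* if a corner of one is a neighbor of a corner of the other.

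A family of tiles connected by links can be *drained* to any corner of one of its tiles. To do so, root a spanning tree of links at that tile. The sink of every other tile is its corner on the link toward the root, and the parent of that sink is the other end of the link. The walk enters each further tile at most once, and at a corner.

Fix an integer $K\ge1$ and a power of two $k$ with $640K\le k<1280K$. Set
$$b=1024k,\qquad g=Kb .$$

**Lemma B.1.** Let $0\le j\le K$ and $1\le\alpha\le g$. A tile of type $(j,\alpha)$, with any corner as sink, has a binary rule such that:

- (a) every corner has cost at most $(1+j/K)\alpha+b-1$;
- (b) if $\alpha=1$, every corner has cost at most $b/16-1$;
- (c) every node has cost at most $30g(j+1)$.

**Proof.** We use induction on $j$. A shortest-path tree suffices for $j=0$, and also for squares of side at most $8k$.

*Tiles with $\alpha\ge2$.* View the tile as two rows of $2\alpha$ squares of side $2^{j-1}$, with the sink in the last column. In each row, columns $3,\dots,2\alpha-1$ form a *lane*. We treat a lane as one tile if $2\alpha-3\le g$. Otherwise we treat it as two tiles, of $\alpha-1$ and $\alpha-2$ squares.

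Drain column 1 and the lower square of column 2 to the top right corner of the latter. Give this corner two parents, its right and upper neighbors. The first is a corner of the lower lane. The second is a corner of the upper square of column 2, which we join to the upper lane. Drain each of these two branches to a corner next to a corner of the last column, and make the latter its parent. Drain the last column to the sink.

Let $c=1+(j-1)/K$, and start the walk at a corner of the tile. By (3), the six squares outside the lanes contribute at most $6b/16$. Each lane is entered with probability at most $1/2$. If each lane is one tile, the total is at most
$$\tfrac38b+2\cdot\tfrac14(2c\alpha+b)=c\alpha+\tfrac78b .$$
Otherwise the total is at most $c\alpha+\frac{11}8b$. In that case $\alpha>g/2$, so $\alpha/K>b/2$. Property (a) follows in both cases.

A walk from an arbitrary node pays at most $30gj+1$ in its first tile. Afterwards it pays at most $\frac38b+4g+2b\le7g$. This gives (c).

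*Squares of side $2\sigma=2^j$, with $\sigma\ge8k$.* We first build a rule on a $\sigma\times\sigma$ square, with its sink opposite to the corner $(0,0)$, in which $(0,0)$ has cost at most $27k$.

Start from the *base* $[0,4k)\times[0,2k)$, with the unit of length $u=1$. Its $2k$ *outlets* are the unit segments of its top side over the columns $k,\dots,3k-1$.

A *stage* extends this rectangle to $[0,4k)\times[0,8k)$, in units of $u$. For $i=1,\dots,2k$ and $x=3k-i$, attach to the outlet in column $x$ the three tiles
$$[x,x+1)\times[2k,\,2k+2i),$$
$$[x+1,4k)\times[2k+2i-2,\,2k+2i-1),$$
$$[x+1,4k)\times[2k+2i-1,\,2k+2i).$$
To the group with $i=2k$, add the tiles $[0,k)\times[2k,6k)$ and $[0,4k)\times[6k,8k)$.

These tiles partition the new region, and each group is connected by links. Group $i$ ends in a new outlet of height $2$ on the right side. The new outlets fill the rows $[2k,6k)$. After exchanging the axes and doubling $u$, we recover the starting configuration and can repeat. Groups that meet at an outlet are linked.

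Stop after the stage with $u=\sigma/(8k)$, without the last exchange of axes. The region is then the left half of the square. Fill the right half with its image under a half-turn, which matches outlets with outlets.

The square now consists of two bases and $2k$ disjoint families of tiles joining them, which we call *wires*. Each wire is connected by links and has at most $10K$ tiles. All these tiles have width at most $\sigma/4$ and $\alpha\le4k$, so the induction hypothesis applies to them. Drain each wire into the second base. By (a) and (3), a wire entered at a corner with probability $p$ contributes at most
$$p^2\cdot10K(8k+b)\le20gp^2 .$$

In the second base use a shortest-path tree, whose paths have length at most $6k$.

In the first base, let the walk go from $(0,0)$ to $(k,0)$. Then, in each row $i=0,\dots,\log_2k$, it either steps up, or takes $k/2^i$ steps to the right and steps up. Each choice has probability $1/2$. Afterwards it goes straight up. These paths form a tree of depth at most $5k$, and each wire is entered with probability $1/(2k)$. Join the other nodes of the base to this tree by shortest paths.

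The cost of $(0,0)$ is at most
$$5k+\frac{20g}{2k}+6k\le27k ,$$
as required.

Now divide the square of side $2\sigma$ into quadrants. In the quadrant containing the sink, apply the above rule from the central corner to the sink. In the other three, apply it from the outer corner to the central one. Lead their central corners to the fourth along the central 4-cycle.

Every corner has cost at most $54k+2\le b/16-1$, which proves (a) and (b). Any walk pays at most $30gj+1$ in its first tile. It pays at most $20g$ in the wires it then follows within its quadrant, and at most $50k$ elsewhere. This proves (c). ∎

To finish, let $2^K$ be the largest power of two not exceeding $(n+1)/2$. Cover the grid by a sequence of $O(1)$ subsquares of side $2^K$, such that the first has $o$ as a corner and each later one overlaps an earlier one. Each later square then has a corner in an earlier square, and we take that corner as its sink.

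Apply Lemma B.1 to each square, and let every node follow the rule of the first square containing it. The walk can only pass to earlier squares, so the result is a binary rule. Stopping a walk early does not increase its cost. By the convexity argument behind (3), each square contributes $O(gK)=O(K^3)$. ∎

## Appendix C: Proof of Proposition 3.2

We work in the setting of Section 3.1.2 and extend $\pi$ by zero from $\mathcal R$ to $\mathbb Z^2$. A *dyadic square* of side $2^j$ is a translate of $[0,2^j)^2$ by a vector of $2^j\mathbb Z^2$. Define
$$r_j=\min_D\frac{|D|\sum_{v\in D}\pi_v^2}{\big(\sum_{v\in D}\pi_v\big)^2},$$
where $D$ ranges over the dyadic squares of side $2^j$ on which $\pi$ is not identically zero.

By the Cauchy–Schwarz inequality, $1=r_0\le r_1\le\cdots$. Let $K=\lceil\log_2n\rceil$. Since $\sum\pi_v\ge x_o\ge n/3$ and $\sum\pi_v^2\le4V$, we have
$$r_K=O(V).\tag{4}$$

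**Lemma C.1.** There is an absolute constant $\Delta_0$ such that, if $\Delta\ge\Delta_0$ and $r_{j+\Delta}\le8r_j$, then $V=\Omega(r_j\Delta^3)$.

**Proof.** Let $D_0$, of side $L=2^{j+\Delta}$, attain $r_{j+\Delta}$. Let $\bar\pi$ be the mean of $\pi$ on $D_0$, and put $\theta=\bar\pi L$. The dyadic subsquares of $D_0$ of side $2^j$ are called *cells*.

On each cell, let $h$ equal the mean of $\pi/\bar\pi$ over that cell. Put $h=0$ outside $D_0$. For any union of cells $\mathcal S$, the definition of $r_j$ gives
$$\sum_{\mathcal S}\pi^2\ge r_j\bar\pi^2\sum_{\mathcal S}h^2.\tag{5}$$
We have $\sum h=L^2$, and (5) with $\mathcal S=D_0$ gives $\sum h^2\le8L^2$.

*Choice of a threshold.* Let $h^*(v)$ be the supremum of the means of $h$ over the squares containing $v$. The Hardy–Littlewood maximal inequality states that $\sum(h^*)^2=O(\sum h^2)$. Hence the sum of $\lambda^2|\{h^*>\lambda\}|$ over all powers of two $\lambda$ is $O(L^2)$. So some $\lambda\in[1,2^{\Delta/10}]$ satisfies
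$$\lambda^2\,|\{h^*>\lambda\}|=O(L^2/\Delta).\tag{6}$$

For a square $D$ of side $\sigma_D$, let $3D$ be the concentric square of side $3\sigma_D$. Call a dyadic square $D\subseteq D_0$ with $\sigma_D\ge2^j$ *heavy* if the mean of $h$ on $3D$ exceeds $\lambda$. In that case $3D\subseteq\{h^*>\lambda\}$.

Let $\mathcal D$ consist of the maximal heavy squares and of the cells contained in no heavy square. It partitions $D_0$. By (6), if $\Delta_0$ is large, all its members have side at most $L/2048$. The dyadic parent of a member is not heavy, so
$$\sum_{3D}h\le36\lambda\sigma_D^2\qquad(D\in\mathcal D).\tag{7}$$

*Choice of the blocks.* The *boundary flow* of a square is the flow on the arcs within $\mathcal R$ that have exactly one end in the square.

Remove $i$ outer layers from $D_0$, where $L/1024\le i<L/512$. The resulting squares have disjoint edge boundaries, and the total flow on arcs within $D_0$ is at most $\theta L$. So one of them, $D_1$, has boundary flow at most $1024\theta$.

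Keep only the members $D\in\mathcal D$ that meet $D_1$. For these, $3D\subseteq D_0$. Add $i$ layers to $D$, where $0\le i<\sigma_D$. By (7), one of the resulting squares, $D^+$, has boundary flow at most
$$a_D=36\lambda\bar\pi\sigma_D .$$
The node $s=(0,0)$ can lie in $D_0$ only as a corner, so it belongs neither to $D_1$ nor to any $D^+$. By Section 3.1.2, the streamlines meeting $D^+$ form an interval of length at most $a_D$. Those meeting $D_1$ form an interval of length at most $1024\theta$.

The first block is $\mathcal R\setminus D_1$, with infinite width. List the retained squares by nonincreasing side, with the heavy ones first. The block of $D$ consists of the nodes of $D^+\cap\mathcal R$ not yet assigned, and it has width $a_D$.

An arc between two blocks crosses the boundary of the square, $D_1$ or $D^+$, that defines the earlier block. The width of the earlier block is at least that of the later one. Therefore
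$$\sum_{\mathcal B}\phi_{\mathcal B}\,\psi(a_{\mathcal B}/\ell)\le2048\,\theta+2\sum_Da_D\,\psi(a_D/\ell).\tag{8}$$

*Choice of $\mathcal A$.* Let $\mathcal A$ consist of the nodes with $\pi_v>0$ in the blocks of the non-heavy cells.

Remove from $D_0$ its outer frame of thickness $L/512$ and all squares $3D$ with $D$ heavy. By (6), for large $\Delta_0$ the removed area is at most $L^2/32$. By Cauchy–Schwarz, $h$ sums to at most $L^2/2$ on it.

What remains is a union of cells on which $h$ sums to at least $L^2/2$. All its nodes with $\pi_v>0$ belong to $\mathcal A$. Thus (5) and Cauchy–Schwarz give
$$\sum_{v\in\mathcal A}\pi_v^2\ge r_j\theta^2/4.\tag{9}$$

*Summation over the scales.* Let $\Lambda$ consist of the numbers $2^{-i}\theta$ with $i$ an integer in $[\Delta/8,\Delta/4]$. The block of a cell has width $36\lambda2^{-\Delta}\theta$, which is at most $\min\Lambda$ for large $\Delta_0$. Proposition 3.4 and (8) yield
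$$\sum_{\ell\in\Lambda}\ell^2M(c_0\ell)=O\Big(\theta\sum_{\ell\in\Lambda}\ell+\sum_Da_D\sum_{\ell\in\Lambda}\ell\,\psi(a_D/\ell)\Big).$$
We bound three contributions.

- The first term is $O(2^{-\Delta/8}\theta^2)$.
- Splitting at $\ell=a$ into two geometric series shows that $\sum_\ell\ell\,\psi(a/\ell)=O(a)$. The heavy members of $\mathcal D$ are disjoint subsets of $\{h^*>\lambda\}$. By (6), they contribute $O(\lambda^2\bar\pi^2\sum\sigma_D^2)=O(\theta^2/\Delta)$.
- There are at most $4^\Delta$ cells. They contribute
$$O\big(4^\Delta(\lambda2^{-\Delta}\theta)^{5/2}(2^{-\Delta/4}\theta)^{-1/2}\big)=O(2^{-\Delta/8}\theta^2).$$

The whole sum is thus $O(\theta^2/\Delta)$. Since $|\Lambda|=\Omega(\Delta)$, Cauchy–Schwarz gives
$$\sum_{\ell\in\Lambda}\frac1{\ell^2M(c_0\ell)}=\Omega(\Delta^3/\theta^2).$$
The lemma follows from (9) and Proposition 3.3, applied to the set $c_0\Lambda$. ∎

It remains to find a range of scales on which $r_j$ grows slowly. We argue as in Borel's growth lemma. Put
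$$j_0=0,\qquad\Delta_i'=\lfloor K/2^{i+1}\rfloor,\qquad j_{i+1}=j_i+\Delta_i',$$
so that all $j_i\le K$. Let $i$ be the first index for which $\Delta_i'<\Delta_0$ or $r_{j_{i+1}}\le8r_{j_i}$. Then $r_{j_i}\ge8^i$.

If $\Delta_i'<\Delta_0$, then $8^i=\Omega(K^3)$, and (4) gives $V=\Omega(K^3)$. Otherwise Lemma C.1 gives $V=\Omega\big(8^i(\Delta_i')^3\big)=\Omega(K^3)$. ∎

## Appendix D: Proof of Proposition 3.3

Put $E=\sum_{v\in\mathcal A}\pi_v^2$. For $v,w\in\mathcal A$, let $\Gamma_{v,w}$ be the probability that the walk from $s$ visits both nodes. The matrix $\Gamma$ is positive semidefinite. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, followed by zeros.

Let $P_v(w)$ be the probability that the walk from $v$ visits $w$. If $v$ comes no later than $w$ in a topological order of the arcs, the Markov property gives $\Gamma_{v,w}=\pi_vP_v(w)$. Moreover, $P_v(w)$ is the sum of $f_v(e)$ over the at most four arcs leaving $w$. Hence
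$$\sum_i\lambda_i^2=\sum_{v,w}\Gamma_{v,w}^2\le2\sum_v\pi_v^2\sum_wP_v(w)^2\le8VE.\tag{10}$$

Let $\mathcal C\subseteq\mathcal A$ be visited with probability at most $\ell$. Let $x$ be the vector equal to $\pi$ on $\mathcal C$ and to zero elsewhere. Let $Y$ be the sum of $x_v$ over the visited nodes. Then $\mathbb EY=\|x\|^2$ and $\mathbb P(Y>0)\le\ell$, so
$$\frac{x^{\mathsf T}\Gamma x}{\|x\|^2}=\frac{\mathbb EY^2}{\|x\|^2}\ge\frac{\|x\|^2}{\ell}.$$

The vectors associated with the parts of a partition are orthogonal. By Ky Fan's principle, the Rayleigh quotients of $m$ orthogonal vectors sum to at most $S_m=\lambda_1+\dots+\lambda_m$. Thus $S_m\ge E/\ell$ whenever $m\ge M(\ell)$. Summing a geometric series, we obtain
$$S_m^2\ge\frac34E^2\sum_{\ell\in\Lambda:\,M(\ell)\le m}\ell^{-2}.$$

Hardy's inequality states that $\sum_m(S_m/m)^2\le4\sum_i\lambda_i^2$. Together with (10) and $\sum_{m\ge M}m^{-2}\ge1/M$, it gives
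$$\frac34E^2\sum_{\ell\in\Lambda}\frac1{\ell^2M(\ell)}\le32VE .$$
The claim follows because $3/128>1/50$. ∎

## Appendix E: Proof of Proposition 3.4

*The walk on the streamlines.* List the nodes of $\mathcal R$ with $\pi_v>0$ as $v_0=s,v_1,v_2,\dots$, so that all arcs point forward. Write $I_t=I_{v_t}$.

Let $X_0$ be uniform on $(0,1)$. If $X_{t-1}\in I_t$, draw $X_t$ afresh, uniformly on $I_t$. Otherwise put $X_t=X_{t-1}$. Each $X_t$ is uniform on $(0,1)$.

The nodes $v_t$ with $X_t\in I_t$ form a realization of the walk. Indeed, after a draw at $v_t$, the point lies in the interval of an outgoing arc $e$ with probability $f(e)/\pi_{v_t}$, which is the weight of $e$. The next draw takes place at the head of $e$, unless that is the sink.

We say that the walk *crosses $y$ at $v_t$* if $y$ lies strictly between $X_{t-1}$ and $X_t$. This requires $y\in I_t$. A block, and each of its nodes, is *narrow* if its width is at most $\ell$, and *wide* otherwise.

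*The partition.* For $x\in\ell\mathbb Z$, let $\mathcal A_x$ consist of the nodes of $\mathcal A$ whose interval has its left end in $[x,x+\ell)$. These intervals lie in $[x,x+2\ell]$. At most $2+a/\ell$ of the sets $\mathcal A_x$ are nonempty.

Fix one of them, and put $T=[x-3\ell,x+5\ell]$. Define the *load* of a node $v\in\mathcal B$ as
$$\psi(a_{\mathcal B}/\ell)\sum_e|I_e\cap T|,$$
where $e$ ranges over the arcs, in either direction, between $v$ and other blocks.

Divide the time indices greedily into maximal consecutive *windows* $[t_1,t_2]$, such that the nodes $v_t$ with $t_1<t\le t_2$ have total load at most $\ell/2$. We call these nodes *active*. The number of windows is at most one plus $2/\ell$ times the total load.

Each window defines a part $\{v_t\in\mathcal A_x:t_1\le t\le t_2\}$. Almost every point lies in eight of the intervals $T$. The total number of parts is therefore at most
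$$2+\frac a\ell+\frac{16}\ell\sum_{\mathcal B}\phi_{\mathcal B}\,\psi(a_{\mathcal B}/\ell).$$
It remains to show that each part is visited with probability $O(\ell)$. Fix $x$ and a window.

**Lemma E.1.** Each of the intervals $(x-2\ell,x)$ and $(x+2\ell,x+4\ell)$ contains a point that the walk crosses at an active narrow node with probability $O(\ell)$.

We first deduce the proposition. Let $y^-<y^+$ be the two points given by the lemma. Suppose that the walk visits a node $v_t$ of the part, so that $X_t\in(y^-,y^+)$. Either $X_{t_1}\in(y^-,y^+)$, which has probability at most $6\ell$, or the walk enters this interval for a last time at some step in $(t_1,t]$.

By the lemma, entries at narrow nodes have probability $O(\ell)$. Suppose that the last entry occurs at a wide node. Since $v_t$ is narrow, the walk must then leave a wide block from an active node, along an arc $e$, with its current point in $I_e\cap T$. For a given arc this has probability $|I_e\cap T|$. These probabilities sum to at most the load, $\ell/2$. The total is $O(\ell)$, as required.

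**Proof of Lemma E.1.** Consider one of the two intervals. If one of its points lies in the interval of no active narrow node, we take that point.

Otherwise the interval lies in $[0,1]$, and each of its streamlines contains an active narrow node. Call a streamline *free* if it contains no active wide node. A streamline of the interval that is not free uses an arc between an active wide node and an active narrow node. By the load bound, such streamlines have measure at most $\ell/2$.

Let $y_0$ be the midpoint of the interval. The free streamlines have measure at least $\ell/2$ in each of $(y_0-\ell,y_0)$ and $(y_0,y_0+\ell)$. By symmetry, it suffices to show that
$$J=\mathbb P\big(X_{t_1}>y_0,\ X_t<y_0\text{ for some }t\in[t_1,t_2]\big)=O(\ell).$$
We may assume $J>\ell$. For $t$ in the window, put
$$u_t(y)=\mathbb P\big(X_{t'}<y_0\text{ for some }t'\in[t_1,t]\ \big|\ X_t=y\big).$$
The function $u_{t_1}$ is the indicator of $(0,y_0)$. We obtain $u_t$ from $u_{t-1}$ by averaging over $I_t$ and then resetting the values on $(0,y_0)$ to one. Hence every $u_t$ is nonincreasing in $y$. The resets add a total mass $J$, and $\int_{y_0}^1u_{t_2}=J$.

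*Step 1: a variation bound.* Suppose that for each $y$ we select $m(y)$ non-overlapping time intervals within the window, with $\int m\le\nu$. Let $U(y)$ be the sum of the absolute increments of $t\mapsto u_t(y)$ over those intervals. We claim that
$$\int U\le10\sqrt{\nu J}.\tag{11}$$
If $\nu\le J$, this follows from $U\le m$. Assume $\nu>J$.

For $\alpha\in[0,1]$, let $G_t(\alpha)=\int_0^1(u_t-\alpha)_+$. Averaging cannot increase this quantity, and the resets increase it by at most $J$ in total. Also $G_{t_2}\ge G_{t_1}$, because $u_{t_2}\ge u_{t_1}$. So the total variation of $t\mapsto G_t(\alpha)$ is at most $2J$.

For an integer $p\ge1$ and $i=1,\dots,p$, put
$$\beta_{t,i}=p\Big[G_t\Big(\frac{i-1}p\Big)-G_t\Big(\frac ip\Big)\Big]=\int_0^1\min\big(1,(pu_t-i+1)_+\big).$$
Each sequence $t\mapsto\beta_{t,i}$ has total variation at most $4pJ$. Since $u_t$ is nonincreasing, $u_t(y)\ge i/p$ implies $\beta_{t,i}\ge y$, and $u_t(y)\le(i-1)/p$ implies $\beta_{t,i}\le y$.

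The function $\tilde u_t(y)=\frac1p|\{i:y<\beta_{t,i}\}|$ therefore satisfies
$$|\tilde u_t-u_t|\le\frac1p\ \text{ a.e.},\qquad\sum_t\int|\tilde u_t-\tilde u_{t-1}|\le4pJ .$$
Thus $\int U\le2\nu/p+4pJ$. Taking $p=\lceil\sqrt{\nu/J}\rceil$ proves (11).

*Step 2: transport across the free streamlines.* For a narrow block $\mathcal B$ and $y\in(y_0,y_0+\ell)$, put
$$\Phi_{\mathcal B}(y)=\sum_{\text{active }v_t\in\mathcal B}\ \int_y^1(u_t-u_{t-1}).$$
Resets do not affect $(y,1)$, and averaging preserves the integral over $I_t$. So the term of $v_t$ vanishes unless $y\in I_t$. For free $y$, it follows that
$$\sum_{\mathcal B\text{ narrow}}\Phi_{\mathcal B}(y)=\int_y^1u_{t_2}\ge J-\ell.\tag{12}$$

A *run* on a streamline $y'$ is a maximal string of consecutive active nodes in the same block. The value $u_t(y')$, for $y'>y_0$, changes only at nodes of that streamline. Its changes therefore telescope over each run. Let $U_{\mathcal B}(y')$ be the sum of its absolute increments over the runs in $\mathcal B$.

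The function $\Phi_{\mathcal B}$ vanishes outside an interval of length $a_{\mathcal B}$. If it is nonzero somewhere, all intervals of nodes of $\mathcal B$ lie to the left of $y_0+2\ell$. Hence
$$\int_{y_0}^{y_0+\ell}|\Phi_{\mathcal B}|\le a_{\mathcal B}\int_{y_0}^{y_0+2\ell}U_{\mathcal B},\tag{13}$$
where $U_{\mathcal B}=0$ outside $(0,1)$.

For $i\ge0$, let class $i$ consist of the blocks with $2^{-i-1}\ell<a_{\mathcal B}\le2^{-i}\ell$. Every run on a streamline, except possibly the last, ends with an arc from an active node to another block. Since $(y_0,y_0+2\ell)\subseteq T$, the load bound applies to these arcs. The number of runs in class $i$, integrated over this interval, is thus at most
$$2\ell+2^{3(i+1)/2}\,\frac\ell2\le4\cdot2^{3i/2}\ell .$$

Integrate (12) over the free streamlines, use (13), and apply (11) to each class. This gives
$$\frac\ell2(J-\ell)\le\sum_{i\ge0}2^{-i}\ell\cdot20\cdot2^{3i/4}\sqrt{\ell J}=O\big(\ell\sqrt{\ell J}\big).$$
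Hence $J=O(\ell)$. This proves the lemma and completes the proof of the proposition. ∎
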